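# Hierarchical Representations of Asymmetric Networks with Sublogarithmic Distortion on Large Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single linkage represents an $n$-point network by an ultranetwork, with additive error $O(\log n)$ times the ultranetwork constant. On the whole network this is tight. We show that the error can be made much smaller on a suitably chosen large subset, with no assumption on the symmetry or the range of the weights. For every $\varepsilon>0$ there is $\gamma>0$ such that every sufficiently large network has a representation that obeys the logarithmic bound everywhere, and in which the factor drops to $(\log n)^\varepsilon$ on all pairs meeting some set of $n^\gamma$ points. For sets of size $2^{(\log n)^\beta}$, with $\beta<1$ fixed, the factor is $O(\log\log n)$. This order is optimal for $\beta>2/3$. In the other direction, for each fixed $\gamma>1/2$ there are networks in which every subset of $n^\gamma$ points requires a factor $\Omega(\log n)$.

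## I. Introduction

Relational data often come as a matrix of dissimilarities that is not symmetric and obeys no triangle inequality. The hierarchical summaries of such networks are the ultranetworks, which satisfy the strong triangle inequality. Smith, Chowdhury and Mémoli [1, Theorem 5] bounded the error of the single linkage summary $u_X$ of an $n$-point network $(X,\omega)$:

$$\|\omega-u_X\|_\infty\le \log_2(2n)\,\mathrm{ult}(X).\tag{1}$$

Here $\mathrm{ult}(X)$ is the largest violation of the strong triangle inequality. They also showed that (1) is asymptotically tight. An improvement valid for all networks must therefore distinguish some points from others. We ask how many points can be represented with much smaller error.

Our main result, Theorem 3, retains (1) for a modified ultranetwork and lowers the factor to $(\log n)^\varepsilon$ on polynomially many rows and columns of the weight matrix. Theorems 4 and 5 strengthen the tightness statement from one network to all of its large subnetworks.

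**Related work.** Inequality (1) is a relative of Gromov's tree approximation theorem [2]. For metric spaces, there are refinements using doubling dimension [3], and versions that replace the worst violation by an average [4], [5], [6].

The closest predecessor of our result is the metric Ramsey theorem of Bartal, Linial, Mendel and Naor [7]. In the form due to Mendel and Naor [8], every $n$-point metric space has $n^{1-\varepsilon}$ points that are equivalent to an ultrametric with multiplicative distortion $128/\varepsilon$. Combined with Frink's metrization lemma [9], applied to $2^{\omega/\mathrm{ult}(X)}$, this gives the factor $O(\log(2/\varepsilon))$ on $n^{1-\varepsilon}$ points of a *symmetric* nonnegative network with zero diagonal. Theorem 4 shows that this fails without symmetry.

Directed single linkage was studied in [10]. Mémoli, Sidiropoulos and Sridhar [11] gave random embeddings of directed metrics of bounded treewidth into quasi-ultrametrics. Using [12], they also proved a polynomial lower bound for general directed metrics. These results concern the whole space. We know of no earlier $o(\log n)$ bound for subsets of polynomial size in general asymmetric networks.

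Section II fixes definitions. Sections III and IV state the upper and lower bounds, and Section V discusses what remains open. The proofs are in the Appendix.

## II. Networks and Single Linkage

Logarithms are to base 2. A *network* is a finite set $X$ with an arbitrary function $\omega:X\times X\to\mathbb R$. Its *ultranetwork constant* is

$$\mathrm{ult}(X):=\max_{x,y,z\in X}\big(\omega(x,z)-\max(\omega(x,y),\omega(y,z))\big)\ge0.$$

It is an *ultranetwork* if this constant is zero.

A *chain* is a sequence $x_0,\dots,x_j$ with $j\ge1$. Its *cost* is $\max_i\omega(x_{i-1},x_i)$. For $S\subseteq X$ and $x,y\in S$, let $u_S(x,y)$ be the least cost of a chain in $S$ from $x$ to $y$. Then $(S,u_S)$ is an ultranetwork and $u_S\le\omega$. The *distortion* of $S$ is

$$\mathrm{dis}(S):=\max_{x,y\in S}\big(\omega(x,y)-u_S(x,y)\big).$$

It cannot increase when points are removed from $S$.

The method $\mathcal H$ of [1] is this construction applied to $\bar\omega(x,y)=\max(\omega(x,x),\omega(x,y),\omega(y,y))$. Passing to $\bar\omega$ does not increase $\mathrm{ult}$, so our distortion bounds apply to $\mathcal H$ with the error measured from $\bar\omega$. In all our examples $\bar\omega=\omega$.

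The first proposition is the standard estimate behind (1).

**Proposition 1** (Chain bound)**.** *A chain with $j$ steps and cost $t$ from $x$ to $y$ satisfies $\omega(x,y)\le t+\lceil\log j\rceil\,\mathrm{ult}(X)$. Hence $\mathrm{dis}(S)\le\lceil\log|S|\rceil\,\mathrm{ult}(X)$. Also, every ultranetwork on $S$ differs from $\omega$ by at least $\mathrm{dis}(S)/2$ on some pair.*

The second is a directed analogue of [8, Lemma 4.1].

**Proposition 2** (Extension)**.** *Let $|X|=n$ and $\mathrm{dis}(S)\le K\,\mathrm{ult}(X)$, with $K\ge0$. There is an ultranetwork $(X,u)$ with $\|\omega-u\|_\infty\le\lceil\log n\rceil\,\mathrm{ult}(X)$ such that $|\omega(x,y)-u(x,y)|\le(K+3)\,\mathrm{ult}(X)$ whenever $x\in S$ or $y\in S$.*

## III. Improved Distortion Bounds

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $X$ be any network with $n\ge4$ points, and let $m,K$ be given by one of the following.*

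*(a) For $0<\gamma\le1/2$,*
$$m=n^\gamma,\qquad K=C(\log n)^{C\gamma\log(1/\gamma)}(\log\log n)^2.$$

*(b) For $0<\beta<1$ and $n$ sufficiently large in terms of $\beta$,*
$$m=2^{(\log n)^\beta},\qquad K=\frac{C}{1-\beta}\log\log n.$$

*Then some $S\subseteq X$ with $|S|\ge m$ has $\mathrm{dis}(S)\le K\,\mathrm{ult}(X)$. Moreover, there is an ultranetwork $(X,u)$ such that*

$$|\omega(x,y)-u(x,y)|\le\begin{cases}\lceil\log n\rceil\,\mathrm{ult}(X)&\text{for all }x,y\in X,\\ K\,\mathrm{ult}(X)&\text{if }x\in S\text{ or }y\in S.\end{cases}$$

Part (a) improves on (1) when $\gamma$ is below a small absolute constant and $n$ is large.

The set $S$ is built by recursive random splitting. Each split has a threshold $\tau$. A chain of cost below $\tau$ cannot move between the parts. At costs above $\tau$, distances from any fixed point tend to vary much less on a part than on the set being split. The difficulty is that successive thresholds can rise and fall arbitrarily. We control this by branching only at levels whose thresholds are seldom unusually low among their neighbours.

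## IV. Tightness

Let $D(n,m)$ be the least $D$ such that every $n$-point network has a subset $S$ with $|S|\ge m$ and $\mathrm{dis}(S)\le D\,\mathrm{ult}(X)$. The result of [1] concerns $D(n,n)$. By Proposition 1, lower bounds on $D$ apply, up to a factor 2, to every ultranetwork representation.

**Theorem 4.** *For all integers $2\le m\le n$,*
$$D(n,m)\ge\frac14\log\frac{m}{\sqrt n\,\log n}-4.$$

**Theorem 5.** *There is an absolute $c>0$ such that, for all sufficiently large $n$ and all integers $2\le m\le n$,*
$$D(n,m)\ge\log\frac{c\,(\log m)^3}{(\log n)^2\log\log n}.$$

Together with Proposition 1 and Theorem 3, these give the following.

**Corollary 6.** *As $n\to\infty$:*

1. *For fixed $1/2<\gamma\le1$, we have $D(n,n^\gamma)=\Theta(\log n)$.*
2. *For every $\varepsilon>0$ there is $\gamma>0$ with $(1-o(1))\log\log n\le D(n,n^\gamma)\le(\log n)^\varepsilon$.*
3. *For fixed $2/3<\beta<1$, we have $D(n,2^{(\log n)^\beta})=\Theta(\log\log n)$.*

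## V. Discussion

Our results also apply to directed metrics $d$. Put $\omega=\log d$ off the diagonal, and give the diagonal the smallest of these values. Then $\mathrm{ult}\le1$. Hence, for every $\varepsilon>0$ and large $n$, some subset of polynomial size is equivalent to a quasi-ultrametric with multiplicative distortion $2^{(\log n)^\varepsilon}$, whatever the aspect ratio of $d$.

Two questions remain open. We do not know whether $D(n,n^\gamma)=O(\log\log n)$ for some fixed $\gamma>0$. Nor do we know whether $D(n,n^\gamma)=o(\log n)$ for every $\gamma<1/2$.

## VI. Appendix

Throughout, $\ell:=\lceil\log n\rceil$.

*Proof of Proposition 1.* For $j\ge2$, cut the chain into two pieces with at most $\lceil j/2\rceil$ steps each. Apply induction to the pieces and the definition of $\mathrm{ult}$ to their endpoints. This proves the first claim. Deleting repetitions leaves an optimal chain in $S$ with at most $|S|$ steps, which gives the second. Finally, if an ultranetwork $u$ is within $\eta$ of $\omega$, then a chain of cost $t$ from $x$ to $y$ gives $\omega(x,y)\le u(x,y)+\eta\le t+2\eta$. □

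If $\mathrm{ult}(X)=0$, then Proposition 2 and Theorem 3 hold with $u=\omega$. In their proofs we therefore rescale so that $\mathrm{ult}(X)=1$.

*Proof of Proposition 2.* Let $\omega'=\omega$ on pairs meeting $S$, and $\omega'=\omega+\ell$ on all other pairs. Let $u$ be the least chain cost for $\omega'$. Then $\omega-\ell\le u_X\le u\le\omega+\ell$.

Suppose $x\in S$ or $y\in S$, so that $t:=u(x,y)\le\omega(x,y)$. Take an optimal chain. In a run of two or more consecutive points outside $S$, every step has $\omega$-weight at most $t-\ell$. The run can therefore be replaced by one step of weight at most $t$.

Consecutive visits to $S$ are now at most three steps apart, so the weight between them is at most $t+2$. The portion from the first visit to the last can thus be replaced by one step of weight at most $t+2+K$. At most one end of the chain remains, and it has at most two steps. Hence $\omega(x,y)\le t+K+3$. □

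### Details of the upper bound

In Lemmas 7–11, $n$ exceeds an absolute constant. We first reduce to increasing chains, using the standard ball-growing technique for digraphs (see [13]).

**Lemma 7** (Ordering)**.** *There is a linearly ordered set $V\subseteq X$ with $|V|\ge n/2$ and the following property. Suppose $S\subseteq V$, $K\ge0$, and every increasing chain in $S$, from $x$ to $y$ and of cost $t$, satisfies $\omega(x,y)\le t+K$. Then $\mathrm{dis}(S)\le K+O(\log\ell)$.*

*Proof.* Put $h=2\ell^2$ and $c_1=\lceil\log 2h\rceil$. We split recursively, starting from $X$. Given $Y$ with $|Y|\ge2$, choose distinct $x,y\in Y$ maximizing $\omega(x,y)=:\Delta(Y)$. Form the digraph on $Y$ whose edges are the pairs of weight less than $\Delta(Y)-c_1$.

By Proposition 1, the out-ball of $x$ and the in-ball of $y$ of radius $h$ are disjoint. Take one that has at most $|Y|/2$ points, and let $B_r$ be the corresponding ball of radius $r$. Since $(1+1/(2\ell))^h\ge n$, some $r<h$ satisfies $|B_{r+1}|\le(1+1/(2\ell))|B_r|$.

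Delete $B_{r+1}\setminus B_r$. Between $B_r$ and $Y\setminus B_{r+1}$, edges are absent in at least one direction. Order the two sets so that no edge goes from the later to the earlier, and recurse in each. Charge the deleted points to $B_r$. Each point is charged at most $\ell$ times, and at most $1/(2\ell)$ each time. So the set $V$ of survivors has at least $n/2$ points.

Consider a chain in $V$ of cost $t$ from $x$ to $y<x$. Let $Y$ be the set whose split separated $x$ and $y$. Some step crosses the cut of $Y$ backwards. Its endpoints were separated at a set $Y'\supseteq Y$, so

$$\omega(x,y)\le\Delta(Y')\le t+c_1.\tag{2}$$

Now consider a chain in $S$ of cost $t$ from $x$ to $y>x$. Let $x=y_0<\dots<y_q$ be its successive maxima. The point preceding the first visit to $y_{i+1}$ is either $y_i$ or a smaller point visited after $y_i$. By (2), $\omega(y_i,y_{i+1})\le t+c_1+1$. Hence $\omega(x,y_q)\le t+K+c_1+1$. Either $y_q=y$, or (2) applies from $y_q$ to $y$. In both cases $\omega(x,y)\le t+K+c_1+2$.

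A nonconstant closed chain can be cut at a point other than its endpoint, which adds at most 1 to the bound. □

Fix this set $V$, and put
$$b=\ell^4,\qquad c_2=\lceil\log\ell\rceil+\lceil\log2b\rceil.$$
A *stack* is a sequence $Y_1,\dots,Y_b$ of disjoint nonempty sets of equal size, called its *cells*. Its *weight* is the maximum of $\omega(y,y')$ over $y\in Y_i$, $y'\in Y_j$ and $i<j$.

The next lemma is a version, for approximately transitive relations, of the multipartite Dilworth theorems of Fox [14] and Fox and Pham [15]. Its sampling step is in the spirit of the random partitions used in [8].

**Lemma 8** (Dichotomy)**.** *There is an absolute $C_1\ge4$ such that, for every $\tau\in\mathbb R$, every $Z\subseteq V$ with $|Z|\ge\ell^{C_1}$ contains one of the following:*

1. *a stack of weight less than $\tau+c_2$ whose cells have at least $|Z|/\ell^{C_1}$ points;*
2. *$\ell$ disjoint sets, each with at least $|Z|/\ell^{C_1}$ points, such that $\omega(x,y)\ge\tau$ whenever $x,y$ lie in different sets.*

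*Proof.* Put $w=|Z|/(64b\ell^2)$ and $d=w/(4\ell)$. For $C_1$ large, $d\ge1$. Call $y$ a *successor* of $x$ if $\omega(x,y)<\tau+\lceil\log\ell\rceil$. Let $R_0=Z$, and let $R_{j+1}$ consist of the points of $R_j$ with at least $d$ successors in $R_j$.

Suppose first that $R_{2b}$ contains a point $z_1$. A point $z_i\in R_{2(b-i)+2}$ has at least $d$ successors in $R_{2(b-i)+1}$. Each of these has at least $d$ successors in $R_{2(b-i)}$. By averaging, a set $Y_i'$ of at least $d^2/|Z|$ successors of $z_i$ has a common successor $z_{i+1}\in R_{2(b-i)}$.

Do this for $i=1,\dots,b$, and choose disjoint sets $Y_i\subseteq Y_i'$ of size $\lfloor d^2/(b|Z|)\rfloor$. For $i<j$, any point of $Y_i$ is joined to any point of $Y_j$ by at most $2b$ successor steps. Proposition 1 gives the first alternative, for $C_1$ large.

Suppose instead that $R_{2b}=\emptyset$. Then some $H=R_j\setminus R_{j+1}$ has at least $|Z|/(2b)$ points. Each point of $H$ has fewer than $d$ successors in $H$.

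Consider the digraph on $H$ of pairs with weight less than $\tau$. Let $B_r(x)$ be the in-ball of radius $r$ about $x$. For each $x$ there are $0\le r<\ell$ and $0\le s\le\ell$ with

$$|B_{r+1}(x)|\le2|B_r(x)|,\qquad 2^s\le|B_r(x)|<2^{s+1}.$$

One pair $(r,s)$ serves a set $H'$ of at least $|H|/(2\ell^2)$ points.

Make each point of $H$ a *pivot* independently with probability $2^{-s-3}$. Keep $x\in H'$ if $B_{r+1}(x)$ contains exactly one pivot and that pivot lies in $B_r(x)$. This has probability at least $\frac18\cdot\frac12$. We may therefore fix an outcome that keeps at least $w$ points.

Classify the kept points by their pivots. An edge from $x$ to $y$ gives $B_r(x)\subseteq B_{r+1}(y)$, so no edge joins different classes. By Proposition 1, every member of a class is its pivot or a successor of it. Each class thus has at most $d+1\le w/(2\ell)$ points. Merging classes greedily gives $\ell$ sets with between $w/(2\ell)$ and $w/\ell$ points each. This is the second alternative. □

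Call $f:V\to\mathbb Z$ *$t$-admissible* if $f(y)\le f(x)+1$ whenever $\omega(x,y)\le t+c_2$. The *mass* of a nonempty set $A\subseteq V$ is

$$\mu_f(A):=\sqrt{\big(\max_Af-\min_Af-1\big)_+}\,.$$

Mass is monotone under inclusion, and is either $0$ or at least $1$.

Suppose $f$ is $t$-admissible and $Y$ contains a stack of weight at most $t+c_2$. Then $\max_{Y_j}f\le\min_{Y_i}f+1$ for $i<j$. Telescoping over the cells of positive mass gives $\sum_i\mu_f(Y_i)^2\le\mu_f(Y)^2$. By Cauchy–Schwarz,

$$\sum_{i=1}^b\mu_f(Y_i)\le\sqrt b\,\mu_f(Y).\tag{3}$$

Call a family of sets *separated* if, of any two of them, one lies entirely before the other in $V$.

**Lemma 9** (Random splitting)**.** *There is an absolute $C_0\ge1$ such that every $Y\subseteq V$ with $|Y|\ge\ell^{C_0}$ admits a random tuple $(\tau;A_1,\dots,A_\ell)$ with the following properties.*

1. *The $A_i$ are separated subsets of $Y$, each of size at least $|Y|/\ell^{C_0}$. The law of the tuple is invariant under permuting them.*
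2. *If $x,y$ lie in different sets $A_i$, then $\omega(x,y)\ge\tau$.*
3. *For every $t$ and every $t$-admissible $f$, we have $\mathbb E[\mu_f(A_1)\mathbf 1_{\tau\le t}]\le3\ell^{-2}\mu_f(Y)$.*

*Proof.* Put $s=\lfloor|Y|/(4b\ell^{C_1})\rfloor$ and $M=\lfloor|Y|/(b^2s)\rfloor$. For $C_0$ large, both are positive.

Remove $bM$ stacks with cells of size $s$ from $Y$, each time choosing one of least weight. Their weights are nondecreasing. Divide them into $b$ groups of $M$ consecutive stacks. Let $G_j$ be the union of group $j$, and let $\sigma_j^-$ and $\sigma_j^+$ be its first and last weights. Then $|G_j|=bMs\ge|Y|/(2b)$. Also, $G_j$ contains no stack with cells of size $s$ and weight less than $\sigma_j^-$. Put $\tau_j=\sigma_j^--c_2$.

Let $Z$ be any subset containing at least half of $G_j$. The first alternative of Lemma 8 is impossible for $Z$ and $\tau_j$. Thus $Z$ contains $\ell$ sets of size at least $s$, with all weights between different sets at least $\tau_j$. Shrink each to a subset of a single cell, of size at least $s/(bM)$.

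We can shrink these further to separated sets of size $s'=\lfloor s/(\ell bM)\rfloor$. To do so, scan from the left until one set has shown $s'$ points, and select those points. Then discard that set and the scanned stretch, and repeat. Since $bM\le8\ell^{C_1}$, we have $s'\ge|Y|/\ell^{C_0}$ for $C_0$ large.

Extract disjoint families of this kind until they cover at least half of $G_j$. Now choose $j$ uniformly, choose one of its families uniformly, label the family randomly, and put $\tau=\tau_j$. Properties 1 and 2 hold.

Given $j$, the set $A_1$ lies in any specified cell of $G_j$ with probability at most $2/(bM)$. If $\sigma_j^+\le t+c_2$, then (3) gives
$$\mathbb E[\mu_f(A_1)\mid j]\le2\mu_f(Y)/\sqrt b.$$
The remaining indices with $\tau_j\le t$ satisfy $\sigma_j^-\le t+c_2<\sigma_j^+$, and there is at most one such index. The expectation in property 3 is therefore at most $(2/\sqrt b+1/b)\mu_f(Y)\le3\ell^{-2}\mu_f(Y)$. □

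Next we choose the levels at which to branch. Fix integers $p\ge3$ and $\lambda\ge2$, and put

$$g=1+\lfloor\log_\lambda\ell\rfloor,\qquad r=\lfloor g\,p^{9\lambda g/p}\rfloor.$$

Let $\tau_1,\dots,\tau_k$ be real numbers, let $t\in\mathbb R$, and let $j\le k$. Call $l\in\{0,\dots,j\}$ a *ladder time* if

$$\#\{i\in(l,l']:\tau_i\le t\}<(l'-l)/p\qquad\text{for all integers }l'\in(l,j].$$

The name is borrowed from the theory of random walks. A *stage* is an interval $(l,l']$ between consecutive ladder times.

**Lemma 10** (Good levels)**.** *In any sequence $\tau_1,\dots,\tau_k$ with $1\le k\le\ell$, at least half of the indices can be declared good so that the following holds. For every $t$ and $j$, at most $r$ stages contain a good index $i$ with $\tau_i\le t$.*

*Proof.* For an integer $q\ge0$ with $\lambda^q\le k$, call $i$ *$q$-exposed* if

$$\#\{i':|i'-i|<\lambda^q,\ \tau_{i'}\le\tau_i\}\le2\lambda^{q+1}/p.$$

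Among any $\lambda^q$ consecutive indices, at most $2\lambda^{q+1}/p$ are $q$-exposed: apply the definition to the exposed index with the largest value. Hence at most $4\lambda k/p$ indices are $q$-exposed in total. There are at most $g$ choices of $q$. Declare $i$ good if it is exposed for at most $\nu:=\lfloor8\lambda g/p\rfloor$ of them. At least half of the indices are good.

Fix $t$ and $j$. Suppose $l<i\le j$, where $l$ is a ladder time and $\tau_i\le t$. Put $q=\lfloor\log_\lambda(i-l)\rfloor$. We claim that

$$j-i+1\ge\lambda^q\quad\Longrightarrow\quad i\text{ is }q\text{-exposed}.\tag{4}$$

Indeed, the window $|i'-i|<\lambda^q$ lies in $(l,i+\lambda^q-1]$. This interval is contained in $(l,j]$ and has length less than $2\lambda^{q+1}$. The definition of a ladder time now gives (4).

Choose one good index with $\tau_i\le t$ from each stage that has one. Divide the chosen indices into at most $g$ classes according to $\lfloor\log_\lambda(j-i+1)\rfloor$. Each class $P$ has diameter less than $\lambda^g$. Taking the ladder times as *markers*, it has two further properties:

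- For consecutive elements $i<i'$ of $P$, there is a marker in $[i,i')$.
- For each $i\in P$, the quantity $\lfloor\log_\lambda(i-l)\rfloor$ takes at most $\nu$ values as $l$ ranges over the markers in $[\min P,i)$.

The second property follows from (4), because $i-l\le i-\min P$ and both $i$ and $\min P$ lie in the same class.

For arbitrary integers $q,\nu\ge0$, let $U(q,\nu)$ be the largest size of a set of integers of diameter less than $\lambda^q$ that has these two properties for some set of integer markers. Clearly $U(0,\nu)=U(q,0)=1$.

Let $q,\nu\ge1$, and take such a set with at least two elements. Let $l$ be a marker between the first two. At most $U(q-1,\nu)$ elements satisfy $0<i-l<\lambda^{q-1}$. The elements with $\lambda^{q-1}\le i-l<\lambda^q$ lie in $\lambda-1$ intervals of $\lambda^{q-1}$ integers each. For these elements the marker $l$ uses the value $q-1$, while markers in the same interval give smaller values. Each interval therefore contains at most $U(q-1,\nu-1)$ elements. Counting the first element as well,

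$$U(q,\nu)\le U(q-1,\nu)+\lambda\,U(q-1,\nu-1).$$

By induction, $U(q,\nu)\le p^\nu(1+\lambda/p)^q$. For our value of $\nu$, this gives $U(g,\nu)\le p^{9\lambda g/p}$. Summing over the classes finishes the proof. □

**The random tree.** Put
$$k_0=\left\lfloor\frac{\log(n/2)}{C_0\log\ell}\right\rfloor,$$
and suppose $p\le k_0$. Put $k'=\lfloor k_0/p\rfloor$ and $k=pk'$, so that $k+1\le\ell$. Divide the *levels* $1,\dots,k$ into $k'$ consecutive *periods* of length $p$. Let $B$ be a set containing at most one level from each period.

Form a rooted tree of depth $k$. A node at depth $i-1$ has $\ell$ children if $i\in B$, and one child otherwise. Assign $V$ to the root. At each internal node $v$, apply Lemma 9 to its set $Y_v$ with fresh randomness. This gives a threshold $\tau_v$ and the sets of the children; an only child receives $A_1$. The choice of $k_0$ ensures that the lemma always applies. Choose one point from the set at each leaf.

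Along the path to a node, write $\tau_i$ for the threshold drawn at depth $i-1$. Given $t$ and a $t$-admissible $f$, define for a node $v$ at depth $j$

$$\mu(v)=\mu_f(Y_v),\qquad W(v)=j/p-\#\{i\le j:\tau_i\le t\}.$$

A node $w$ in the subtree of $v$, possibly $v$ itself, is a *record below $v$* if $W(w)\le W(v')$ for every $v'$ on the path from $v$ to $w$. Let $Z_v$ be the total mass of the records below $v$.

**Lemma 11** (Records)**.** *For fixed $B,t,f$ and $v$, we have $\mathbb P(Z_v>\ell^8\mu(v))\le n^{-10}$.*

*Proof.* Lemma 9 gives
$$\mathbb E\big[\mu_f(A_1)\,\ell^{\mathbf 1_{\tau\le t}}\big]\le(1+3/\ell)\mu_f(Y).$$
Let $v'$ have depth $i$, and let $w$ be a fixed descendant at depth $j$. Condition on all draws outside the subtree of $v'$. Let $I$ count the levels in $(i,j]$ with threshold at most $t$ on the path to $w$. Iterating the last inequality gives $\mathbb E[\mu(w)\ell^I]\le e^3\mu(v')$.

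If $W(w)\le W(v')$, then $I\ge(j-i)/p$. The node $v'$ has at most $\ell^{(j-i)/p+2}$ descendants at depth $j$. Summing over the subtree of $v'$, we obtain

$$\mathbb E\sum_w\mu(w)\mathbf 1_{W(w)\le W(v')}\le e^3\ell^2(k+1)\mu(v')\le\ell^4\mu(v').\tag{5}$$

Now condition on the draws above $v$. Write $Z_v=\sum_w\xi_w$, where $\xi_w=\mu(w)$ if $w$ is a record below $v$, and $\xi_w=0$ otherwise.

Fix nodes $w_1,\dots,w_h$ in the subtree of $v$, with $h<10\ell$. Let $Q$ consist of their proper ancestors in that subtree, so $|Q|\le10\ell^2$. The draws at $Q$ determine $\xi_{w_1},\dots,\xi_{w_h}$. Removing $Q$ leaves at most $10\ell^3$ subtrees. Each node of $Q$ contributes at most $\mu(v)$ to $Z_v$, and (5) applies to the root of each remaining subtree. Hence

$$\mathbb E[Z_v\mid\text{draws at }Q]\le(10\ell^2+10\ell^7)\mu(v)\le20\ell^7\mu(v).$$

Multiply by $\xi_{w_1}\cdots\xi_{w_h}$, take expectations, and sum over $w_1,\dots,w_h$. This gives $\mathbb EZ_v^{h+1}\le20\ell^7\mu(v)\,\mathbb EZ_v^h$. Therefore $\mathbb EZ_v^{10\ell}\le(20\ell^7\mu(v))^{10\ell}$. For $\ell\ge40$, Markov's inequality bounds the required probability by $2^{-10\ell}\le n^{-10}$. □

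*Proof of Theorem 3.* Put $c_0=1/(16C_0)$. We first show that, for $n$ above an absolute constant and all integers $p\ge3$ and $\lambda\ge2$, there is a set $S$ with

$$|S|\ge n^{c_0/p},\qquad\mathrm{dis}(S)=O(r\log\ell).\tag{6}$$

Note that $k_0\ge\log n/(2C_0\log\ell)$. If $p>k_0$, then $n^{c_0/p}\le\ell$, and Proposition 1 gives (6) for any set of $\ell$ points. Assume from now on that $p\le k_0$.

*Selecting the points.* Choose $B$ at random, independently in each period. With probability $1/2$ take no level, and otherwise take a uniformly random level. Build the tree. Let $S$ consist of the points at those leaves for which every level of $B$ is good in the leaf's own sequence $\tau_1,\dots,\tau_k$.

By Lemma 9(1), the law of this sequence depends on neither $B$ nor the leaf. Let $\phi_h$ be the fraction of good levels in period $h$, so that $\sum_h\phi_h\ge k'/2$. Using $1+\ell\phi\ge\ell^\phi$ for $0\le\phi\le1$, we obtain

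$$\mathbb E|S|=\mathbb E\prod_{h=1}^{k'}\frac{1+\ell\phi_h}{2}\ge2^{-k'}\ell^{k'/2}.$$

Put $\Gamma=\ell^{11r+10}$ and $\alpha=(3\ell\Gamma)^2$. For $x\in V$ and a value $t$ of $\omega$, let $f_{x,t}(y)$ be the minimum of $\alpha$ and the distance from $x$ to $y$ in the unweighted digraph on $V$ with edges $\omega\le t+c_2$. This function is $t$-admissible.

There are at most $n^3$ pairs $(x,t)$ and at most $n^2$ nodes. By Lemma 11, with probability at least $1-n^{-5}$,

$$Z_v\le\ell^8\mu(v)\qquad\text{for all }v\text{ and all pairs }(t,f_{x,t}).\tag{7}$$

Since $|S|\le n$, we can fix an outcome satisfying (7) with
$$|S|\ge2^{-k'}\ell^{k'/2}-1\ge\ell^{k'/4}\ge n^{c_0/p}.$$
The last inequality uses $k'\ge k_0/(2p)$.

*Bounding the distortion.* Take an increasing chain in $S$ from $x$ to $y$, of cost $t$, and put $f=f_{x,t}$. Let $\mathcal T$ be the union of the paths from the root to the leaves of this chain. Call a node a *fork* if it has at least two children in $\mathcal T$.

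Sibling sets are separated, so the points of the chain below any node are consecutive. At a fork $v$, some step therefore passes between two children. By Lemma 9(2), $\tau_v\le t$. The corresponding level belongs to $B$, so it is good for every leaf of $\mathcal T$.

We claim that

$$\sum_{v\in\mathcal T}\mu(v)\le\Gamma\,\mu(\mathrm{root}).\tag{8}$$

Let $v\in\mathcal T$ have depth $j$, and let $v_0,\dots,v_j=v$ be the path to it. Extend this path to a leaf of $\mathcal T$, and consider the ladder times $l_0<\dots<l_h=j$ of its threshold sequence for $t$ and $j$. They are exactly the $l$ such that $W(v_{l'})>W(v_l)$ for all $l'\in(l,j]$.

Thus $l_0$ is the last minimizer of $W$ along the path, and $l_{s+1}$ is its last minimizer on $[l_s+1,j]$. In particular, $v_{l_0}$ is a record below the root, and $v_{l_{s+1}}$ is a record below $v_{l_s+1}$.

Call a stage *forking* if it contains a level $i$ such that $v_{i-1}$ is a fork. By Lemma 10, there are at most $r$ forking stages. The *type* of $v$ consists of $l_0$, $j$ and the list of forking stages. There are at most $(k+1)^{2r+2}\le\ell^{2r+2}$ types.

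Fix a type. Let $M_l$ be the total mass of the distinct nodes at depth $l$ on the paths to nodes of that type. We have three estimates.

- By (7), $M_{l_0}\le\ell^8\mu(\mathrm{root})$.
- If a level $l+1\in(l_0,j]$ lies in no forking stage, then none of the nodes counted by $M_l$ is a fork. Hence $M_{l+1}\le M_l$.
- For a forking stage $(l,l']$, apply (7) to the at most $\ell$ children of each node counted by $M_l$. This gives $M_{l'}\le\ell^9M_l$.

Thus $M_j\le\ell^{9r+8}\mu(\mathrm{root})$. Summing over the types proves (8).

Let $F$ be the number of forks of positive mass. Positive masses are at least 1, and $0\le f\le\alpha$. So (8) gives $F\le\Gamma\sqrt\alpha$.

At most $\ell F$ steps of the chain have one of these forks as the lowest common ancestor of their endpoints. Each such step increases $f$ by at most 1. Deleting them leaves at most $\ell F+1$ pieces. The lowest common ancestor of a piece with more than one point is that of one of its steps, and so has mass zero. Hence $f$ varies by at most 1 on each piece. Since $f(x)=0$,

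$$f(y)\le2\ell F+1\le6\ell^2\Gamma^2+1<\alpha.$$

There is therefore a chain from $x$ to $y$ with fewer than $\alpha$ steps and cost at most $t+c_2$. By Proposition 1,
$$\omega(x,y)\le t+c_2+\lceil\log\alpha\rceil=t+O(r\log\ell).$$
Lemma 7 now gives (6).

*Choosing the parameters.* For (a) with $\gamma\le c_0/3$, take $p=\lfloor c_0/\gamma\rfloor$ and $\lambda=2$. Then $g\le2\log\ell$, and
$$r\le2(\log\ell)\,\ell^{36(\log p)/p}.$$
Since $(\log p)/p=O(\gamma\log(1/\gamma))$, this gives the stated bound. If $c_0/3<\gamma\le1/2$, or if $n$ is bounded, take $S=X$ and use Proposition 1 with $C$ large.

For (b), take $p=\lfloor c_0(\log n)^{1-\beta}\rfloor$ and $\lambda=\lfloor\sqrt p\rfloor$. For $n$ large in terms of $\beta$, we have $g\le4/(1-\beta)$ and $p^{9\lambda g/p}\le2$. Thus $r\le8/(1-\beta)$.

In both cases Proposition 2 supplies the ultranetwork $u$, after enlarging $C$. □

### Constructions for the lower bounds

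Both constructions give networks with $\mathrm{ult}(X)\le1$ in which every $m$-point subset has distortion at least $\log L$, for a parameter $L$. This implies $D(n,m)\ge\log L$.

*Proof of Theorem 4.* Put
$$L=\left\lfloor\left(\frac{m}{2048\sqrt n\log n}\right)^{1/4}\right\rfloor.$$
If $L<2$, the claimed bound is negative. Otherwise $\log L$ is at least the claimed bound. Put $q=\lceil\sqrt n\rceil$ and $R=16L^2\ell$. Then $m\ge32L^2Rq$.

Let $X$ be any $n$ points of the grid $\{1,\dots,q\}^2$. For each $\theta\in\{1,\dots,R\}$ and $x\in X$, choose a colour $c_\theta(x)\in\{0,\dots,L\}$ uniformly and independently.

Suppose $x$ lies strictly to the left of $y$, and the segment between them has slope $\sigma$. Put

$$\omega(x,y)=\#\{\theta\in\{1,\dots,R\}:\theta<\sigma\}\cdot\log L+\begin{cases}\log\max(1,c_\sigma(y)-c_\sigma(x))&\text{if }\sigma\in\{1,\dots,R\},\\0&\text{otherwise.}\end{cases}$$

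Give all other pairs of distinct points the maximal weight $R\log L$, and set the diagonal to zero.

To check that $\mathrm{ult}(X)\le1$, it suffices to consider $x,y,z$ ordered strictly from left to right. A pair with smaller slope never has larger weight. If the slopes of $(x,y)$ and $(y,z)$ differ, then the slope of $(x,z)$ is smaller than one of them, and there is no violation. If they agree, use $\max(1,i+j)\le2\max(1,i,j)$.

Fix $S$ with $|S|=m$. For each $\theta$, at most $2Rq$ lines of slope $\theta$ meet $X$. Divide the points of $S$ on each such line into disjoint groups of $8L^2$, discarding remainders. The number of groups for this slope is at least
$$\frac{m}{8L^2}-2Rq\ge\frac{m}{16L^2}.$$

The expected waiting time for $0,1,\dots,L$ to appear as a subsequence of random colours is $(L+1)^2\le4L^2$. Each group therefore shows this subsequence from left to right with probability at least $1/2$. These events are independent over all groups and slopes.

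Such a subsequence is a chain of cost $(\theta-1)\log L$ whose endpoints have weight $\theta\log L$. Consequently

$$\mathbb P(\mathrm{dis}(S)<\log L)\le2^{-Rm/(16L^2)}\le n^{-m}.$$

There are fewer than $n^m$ choices of $S$, so some colouring works for all of them. □

The last construction uses expanders, as do the metric lower bounds of [7]. Here they are placed at separate scales of a lexicographic order.

*Proof of Theorem 5.* Let $c\le1$ be a small constant, and put
$$L=\left\lfloor\frac{2c(\log m)^3}{(\log n)^2\log\log n}\right\rfloor.$$
If $L<2$, there is nothing to prove. Otherwise $\log L$ is at least the claimed bound, and $\log m\ge(\log n)^{2/3}$. Put $M=\lfloor m^{1/4}\rfloor$ and $\rho=M^{-1/(8L)}$. Since $L\le2c\log m/\log\log n$, we have $\rho\le1/36$ for large $n$.

*An auxiliary digraph.* There is a digraph $\Omega$ on $M$ vertices, with out-degrees at most $d=\lceil2/\rho^2\rceil$, that has an edge from any set of at least $\rho M$ vertices to any set of at least $\rho M$ vertices. Indeed, choosing $d$ independent random out-neighbours for each vertex fails with probability at most $4^Me^{-2M}<1$. Its out-balls of radius $L$ have at most $(d+1)^L\le\sqrt M<2\rho M$ vertices.

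Suppose $\Omega_0,\dots,\Omega_\ell$ are vertex sets of size at least $3\rho M$. We claim that some walk visits them in order, one step at a time, and has endpoints at distance greater than $L$.

Inductively, some set of at most $2^{\ell-i}$ vertices of $\Omega_0$ reaches at least $2\rho M$ vertices of $\Omega_i$ by such walks. This is clear for $i=0$. For the inductive step, one half of the starting set reaches at least $\rho M$ vertices of $\Omega_i$. It therefore reaches all but fewer than $\rho M$ vertices of $\Omega_{i+1}$. At $i=\ell$, a single vertex reaches more vertices than its out-ball of radius $L$ contains. This proves the claim.

*The network.* Put $k=\lfloor\log m/(12\log\ell)\rfloor$ and $T=\lceil n^{1/k}\rceil$. Let $X$ be any $n$ words in $\{1,\dots,T\}^k$, ordered lexicographically. Choose independent uniform colours $c_i(x)\in\Omega$ for $1\le i\le k$ and $x\in X$. If $x<y$ first differ at position $i$, put

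$$\omega(x,y)=(i-1)\log L+\log\min\big(L,\max(1,\mathrm{dist}_\Omega(c_i(x),c_i(y)))\big).$$

Backward pairs have weight $k\log L$, and the diagonal is zero.

For $x<y<z$, the first difference of $(x,z)$ is the earlier of those of $(x,y)$ and $(y,z)$. If these positions differ, there is no violation. If they agree, the triangle inequality in $\Omega$ bounds the violation by 1. Thus $\mathrm{ult}(X)\le1$.

*Counting branchings.* Fix $S$ with $|S|=m$. For a prefix $v$, let $s_v$ be the number of words of $S$ extending it. Call $v$ *large* if $s_v\ge\sqrt m$. A child $v'$ of $v$ is *light* if $s_{v'}\le s_v/\ell^3$. Let $h_v$ count the words of $S$ below the light children of $v$.

At most $m/2$ words of $S$ ever pass through a ratio $s_v/s_{v'}>2kT$. For any other word, the product of the ratios at its large prefixes exceeds $\sqrt m$. The steps to children that are not light contribute at most $\ell^{3k}\le m^{1/4}$ to this product. The word therefore takes at least

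$$\kappa:=\frac{\log m}{4\log(2kT)}$$

light steps from large prefixes. Here $\kappa$ is at least a positive absolute constant times $(\log m)^2/(\log n\log\log n)$. In particular, $\kappa\ge1$ for large $n$.

Discard the large prefixes with $h_v<s_v/(4k)$. They account for at most $m/4$ in total, so the remaining ones satisfy $\sum_vh_v\ge\kappa m/4$.

*The union bound.* For a remaining $v$, each light child has at most $h_v/(4\ell)$ words. Merge light children, in order, into $2\ell$ groups, each with between $h_v/(4\ell)$ and $h_v/(2\ell)$ words.

Suppose $\ell+1$ groups each show at least $3\rho M$ values of the colour $c_{|v|+1}$. The claim about $\Omega$ then gives a chain of cost $|v|\log L$ whose endpoints have weight $(|v|+1)\log L$. So if $\mathrm{dis}(S)<\log L$, at least $\ell$ groups show fewer than $3\rho M$ values. This has probability at most

$$2^{2\ell}\,2^{M\ell}(3\rho)^{h_v/4}\le(6\rho)^{h_v/4}\le\rho^{h_v/8},$$

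where we used $h_v\ge\sqrt m/(4k)\ge4\ell(M+2)$ for large $n$.

Different prefixes involve disjoint sets of colour variables. Hence

$$\mathbb P(\mathrm{dis}(S)<\log L)\le\rho^{\kappa m/32}=2^{-m\kappa\log M/(256L)}\le n^{-m},$$

provided $c$ is a sufficiently small absolute constant. A union bound over $S$ finishes the proof. □
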